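# Exact convergence rate of the relaxed Newton method for singular order-convex matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the rate of the relaxed Newton method of Seo and Kim at a singular solution $S$ of an order-convex equation $F(X)=0$. We assume that $F$ is $C^3$, that $-F'$ is a nonincreasing Z-matrix function, that $-F'(S)$ is an irreducible M-matrix, and that $F''(S)$ is positive in the null direction. A scalar equation gives the rate $3/8$, but this rate is unstable for systems. Every relaxed Newton sequence that starts below $S$ with nonnegative residual either has rate $3/8$, or zigzags with asymptotic period two and has a rate in $(1/\sqrt6,\sqrt2-1]$. This interval is sharp. For polynomial equations in at least two unknowns, the rate $3/8$ occurs only for a null set of starting points. On nearly singular equations close to a zigzagging one with positive residuals, and for tolerances no smaller than a fixed power of the least eigenvalue, relaxation asymptotically saves between 21.3% and 22.7% of the iterations. Once the zigzag has begun, no longer steps that keep the residual nonnegative give superlinear convergence. On the other hand, omitting the relaxation at the steps $1,2,4,8,\dots$ restores the rate $3/8$.

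**Keywords** Order-convex function · Nonlinear matrix equation · Relaxed Newton method · Singular M-matrix · Convergence rate

**Mathematics Subject Classification** 65H10 · 15A24

## 1 Introduction

We first fix notation. A matrix with $N$ entries is identified with a vector in $\mathbb R^N$ by stacking its columns, so a Fréchet derivative $F'(X)$ is an $N\times N$ matrix. The relations $\le$ and $<$ are entrywise, and $[L,S]=\{X: L\le X\le S\}$. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $\max z$ for the largest entry of $z$. A *Z-matrix* has the form $sI-P$ with $P\ge0$. It is an *M-matrix* if $s$ is at least the spectral radius of $P$. The *rate* of a sequence $X_k\to S$ is $\lim\|S-X_k\|^{1/k}$, and $x_k\asymp y_k$ means that $x_k/y_k$ stays between two positive constants.

Nonsymmetric algebraic Riccati equations, the equations of Markovian binary trees, and the matrix polynomial equations of queueing theory are order convex. Newton's method approaches their minimal nonnegative solutions from below and keeps the residual nonnegative (Ortega and Rheinboldt 2000; Guo and Laub 2000; Hautphenne et al. 2008; Poloni 2013). Seo and Kim (2014) found a longer step with the same two properties for matrix polynomials, and Seo and Seo (2020) extended it to order-convex equations.

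**Definition 1.1** Suppose that $F(X)\ge0$, $F(X)\neq0$, and $F'(X)$ is nonsingular. Put
$$H(X)=-F'(X)^{-1}F(X),\qquad \mu(X)=\min_{j:\,F_j(X)>0}\frac{F_j(X+H(X))}{F_j(X)},$$
and $\Phi(X)=X+(1+\mu(X))H(X)$. The *relaxed Newton sequence* is $X_{k+1}=\Phi(X_k)$, and its *step lengths* are $\lambda_k=1+\mu(X_k)$.

Seo and Seo (2020, Theorems 4.1 and 4.2) treated the case of nonsingular $F'$. They proved convergence, and their proof places $\Phi(X)$ between the first and second Newton iterates of $X$. Their experiments approach the singular case. There, relaxation saves about 28% of the iterations in one example and about 20% in the other. We ask what the true gain is and why the examples differ. We know of no earlier determination of the rate of this method for systems.

The pure Newton method has rate $1/2$ at a simple singularity. See Reddien (1978) and Decker et al. (1983) for the local theory, and Guo and Laub (2000) and Esparza et al. (2010) for monotone equations. Griewank (1980, 1985) and Kelley and Suresh (1983) obtained local superlinear convergence by mixing Newton steps with nearly doubled ones, without requiring monotonicity. Guo and Laub (2000) and Seo et al. (2018) used doubled steps for matrix equations, and Liang and Ling (2025) studied a two-step method in the singular case. From this literature we take the splitting of the error into a null part and a transversal part, and the fact that a Newton step almost removes the latter.

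For $N=1$, the map $\Phi$ is the classical two-step method with a frozen derivative (Traub 1964). It reduces the error at a double root by the factor $3/8$. We show that this does not predict the behavior for systems. The transversal error changes sign at each step and grows relative to the residual, until it shortens the step enough to stop that growth. The resulting two-cycle resembles the zigzag of steepest descent found by Akaike (1959), and its rate lies between $0.4082$ and $0.4143$.

We use two standard facts.

**Theorem 1.2** (Berman and Plemmons 1994, Chapter 6) *If $A$ is a Z-matrix and $Ax>0$ for some $x>0$, then $A$ is nonsingular and $A^{-1}\ge0$.*

**Theorem 1.3** (Perron–Frobenius; Berman and Plemmons 1994, Chapter 2) *An irreducible M-matrix has an algebraically simple eigenvalue $\varepsilon\ge0$ with positive left and right eigenvectors. Its other eigenvalues have real parts greater than $\varepsilon$.*

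Section 2 proves global convergence and expands one step near the solution. Section 3 contains the main results, Theorems 3.4–3.6. Section 4 treats nearly singular equations and other step lengths, with examples in Sect. 4.1.

## 2 Order-convex functions near a solution

Write $A(X)=-F'(X)$. The following is assumed throughout.

**Assumption 2.1** We have $L<S$, the function $F$ is $C^3$ on a neighborhood of $[L,S]$, and $F(S)=0$. Moreover:

1. $A(L)$ is a Z-matrix and $F'$ is monotone nondecreasing on $[L,S]$.
2. $M=A(S)$ is an irreducible M-matrix. We write $Mv=\varepsilon v$ and $u^TM=\varepsilon u^T$, where $u,v>0$ and $\|v\|=u^Tv=1$.
3. $q=B(v,v)>0$, where $B=\frac12F''(S)$.

We call $S$ *singular* if $\varepsilon=0$.

For example, consider $XK_{12}X-XK_{11}-K_{22}X+K_{21}=0$, where $\left[\begin{smallmatrix}K_{11}&-K_{12}\\-K_{21}&K_{22}\end{smallmatrix}\right]$ is an irreducible M-matrix. Its minimal nonnegative solution $S$ is positive, and $K_{22}-SK_{12}$ and $K_{11}-K_{12}S$ are irreducible M-matrices (Guo 2002). Since $VK_{12}V>0$ for every $V>0$, Assumption 2.1 holds with $L=0$.

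By condition 1, every $A(X)$ with $X\in[L,S]$ is a Z-matrix, and $B(x,y)\ge0$ for $x,y\ge0$. Integration along a segment gives the order-convexity inequalities
$$A(Y)(Y-X)\le F(X)-F(Y)\le A(X)(Y-X),\qquad L\le X\le Y\le S. \tag{2.1}$$
The admissible starting points form the set
$$\Omega=\{X\in[L,S]: F(X)\ge0,\ X\ne S\}.$$
The next lemma adapts the argument of Seo and Seo (2020, Theorem 4.1) so that $S$ may be singular.

**Lemma 2.2** *Let $X\in\Omega$. Then $X<S$, $F(X)\neq0$, and $A(X)^{-1}$ exists and is nonnegative. The points $X+H(X)$ and $\Phi(X)$ belong to $\Omega$. Every sequence in $\Omega$ of the form $X_{k+1}=X_k+\lambda_kH(X_k)$ with $\lambda_k\ge1$ is nondecreasing and converges to $S$.*

*Proof* Put $e=S-X$, so that $F(X)=\int_0^1A(S-se)e\,ds$. Suppose that $e$ has a zero entry. By irreducibility there are $i,j$ with $e_j=0$, $e_i>0$, and $M_{ji}<0$. The $j$th entry of the integrand is then nonpositive, and it is negative at $s=0$. This contradicts $F_j(X)\ge0$. Hence $e>0$, and so $B(e,e)>0$.

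The vector $A(S-se)e$ is nondecreasing in $s$, and its derivative at $s=0$ is $2B(e,e)>0$. Therefore
$$Me<F(X)<A(X)e. \tag{2.2}$$
The first inequality gives $u^TF(X)>0$. The second gives $A(X)^{-1}\ge0$ by Theorem 1.2. Thus $H=H(X)\ge0$ and $H\ne0$.

Put $Y=X+H$. Then $A(X)(S-Y)=A(X)e-F(X)>0$, so $Y<S$. By (2.1), $F(Y)\ge0$. Hence $Y\in\Omega$, $\mu=\mu(X)\ge0$, and $F(Y)\ge\mu F(X)$. Applying (2.2) to $Y$ gives
$$A(X)(S-Y)\ge A(Y)(S-Y)>F(Y)\ge\mu A(X)H,$$
so $\Phi(X)=Y+\mu H<S$. By (2.1),
$$F(\Phi(X))\ge F(Y)-\mu A(Y)H\ge F(Y)-\mu F(X)\ge0 .$$

Finally, a sequence as in the statement is nondecreasing and bounded. Thus $H(X_k)\to0$ and $F(X_k)=A(X_k)H(X_k)\to0$. Since $F$ has no zero in $\Omega$, the limit is $S$. □

We now choose coordinates. By Theorem 1.3, $M$ maps $W=\{w:u^Tw=0\}$ bijectively onto itself. Put
$$D=\operatorname{diag}(q),\qquad \beta=u^Tq,\qquad p=Du/\beta,\qquad \mathcal Z=\{z:p^Tz=0\}.$$
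Then $p>0$ and $p^T\mathbf 1=1$. For a point $X$, write $S-X=tv+w$ with $w\in W$, and define
$$t(X)=t,\qquad \omega(X)=D^{-1}Mw,\qquad z(X)=\omega(X)/t^2 .$$
The maps $t$ and $\omega$ are affine. The pair $(t,z)\in(0,\infty)\times\mathcal Z$ is a smooth coordinate system on the half-space $t>0$, which contains $\Omega$. Note that $\max z\ge0$ on $\mathcal Z$. For $a\ge0$, put
$$\theta(a)=\frac{3+4a}{8(1+a)},\qquad \kappa(a)=\frac{16(1+a)}{(3+4a)^2},\qquad\text{and}\qquad T(z)=-\kappa(\max z)\,z .$$

**Lemma 2.3** *Let $X\in\Omega$ have coordinates $(t,z)$. Put $a=\max z$, $H=H(X)$, and $\eta=t+\varepsilon/t$. If $t+\varepsilon$ is small, then*
$$t(X+H)=\frac{\beta t^2}{\varepsilon+2\beta t}\,\bigl(1+O(t+\varepsilon)\bigr). \tag{2.3}$$
*If $\eta$ is small, then $z=O(1)$ and, for $0\le\lambda\le3$,*
$$F(X)=t^2D(\mathbf 1+z+O(\eta)),\qquad \mu(X)=\frac1{4(1+a)}+O(\eta), \tag{2.4}$$
$$t(X+\lambda H)=t\Bigl(1-\frac\lambda2+O(\eta)\Bigr),\qquad \omega(X+\lambda H)=t^2\bigl((1-\lambda)z+O(\eta)\bigr), \tag{2.5}$$
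$$t(\Phi(X))=t\,(\theta(a)+O(\eta)),\qquad z(\Phi(X))=T(z)+O(\eta). \tag{2.6}$$
*The constants and smallness thresholds depend only on $N$, on bounds for the first three derivatives of $F$ and for $(M|_W)^{-1}$, and on positive upper and lower bounds for the entries of $u,v,q$.*

*Proof* Since $e=S-X\ge0$ and $u>0$, we have $e=O(t)$. Taylor's formula gives
$$F(X)=Me+B(e,e)+O(t^3),\qquad A(X)=M+2B(e,\cdot)+O(t^2). \tag{2.7}$$
Thus $u^TF(X)=O(t(t+\varepsilon))$. Because $F(X)\ge0$, the same bound holds for $F(X)$. It then holds for $Mw=F(X)-\varepsilon tv+O(t^2)$, and so $w=O(t(t+\varepsilon))$.

Write $e^+=S-X-H=t^+v+w^+$ with $w^+\in W$. By Lemma 2.2, $X+H\in\Omega$ and $0<t^+\le t$. The bound just proved gives $w^+=O(t^+(t+\varepsilon))$. Insert (2.7) in the identity $A(X)e^+=A(X)e-F(X)$. The result is
$$\varepsilon t^+v+Mw^++2tt^+q=t^2q+O(t^2(t+\varepsilon)). \tag{2.8}$$
Multiplication by $u^T$ gives (2.3).

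Now let $\eta$ be small. Then $\varepsilon\le\eta t$, so $w=O(t^2)$ and $z=O(1)$. From (2.3) and (2.8) we get $t^+=t(\frac12+O(\eta))$ and $Mw^+=O(t^2\eta)$. This is (2.5) for $\lambda=1$. The general case follows because $t$ and $\omega$ are affine.

Applying (2.7) at $X$ and at $X+H$ gives the first formula of (2.4) and $F(X+H)=t^2D(\frac14\mathbf 1+O(\eta))>0$. Hence
$$\frac1{\mu(X)}=\max_j\frac{F_j(X)}{F_j(X+H)}=4(1+a)+O(\eta). \tag{2.9}$$
Finally, take $\lambda=1+\mu(X)$ in (2.5). For $\mu=1/(4(1+a))$ we have $(1-\mu)/2=\theta(a)$ and $\mu/\theta(a)^2=\kappa(a)$. This gives (2.6). □

## 3 The relaxed Newton method at a singular solution

In this section $S$ is singular, so $\eta=t$. By (2.6), the iteration is governed by $T$. Its fixed point $z=0$ has the scalar factor $\theta(0)=3/8$, but it repels because $\kappa(0)=16/9$. We first find the other limit orbits.

Let $\mathcal O$ be the open set of vectors that have both a positive and a negative entry. It contains $\mathcal Z\setminus\{0\}$. For $z\in\mathcal O$, put $\sigma(z)=\max(-z)/\max z$. With $g(a)=a\kappa(a)$, we have
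$$\max T(z)=\sigma(z)\,g(\max z),\qquad \sigma(T(z))=1/\sigma(z). \tag{3.1}$$
A direct calculation gives
$$\frac{ag'(a)}{g(a)}=\frac{3+2a}{(1+a)(3+4a)}\in(0,1)\qquad (a>0). \tag{3.2}$$
So $g$ is strictly increasing, and $\kappa$ decreases strictly from $16/9$ to $0$. Also $\kappa\theta^2=1-2\theta$, which we write as
$$-\log\theta=h(\log\kappa),\qquad h(s)=\log\bigl(1+\sqrt{1+\exp s}\bigr). \tag{3.3}$$
The function $h$ is strictly convex, since $h'(s)=\frac12\bigl(1-(1+\exp s)^{-1/2}\bigr)$.

**Lemma 3.1** *For each $\sigma>0$, the system*
$$\alpha_1=\sigma g(\alpha_0),\qquad \alpha_0=\sigma^{-1}g(\alpha_1) \tag{3.4}$$
*has exactly one positive solution. Put $\theta_i=\theta(\alpha_i)$ and $\rho(\sigma)=\sqrt{\theta_0\theta_1}$. Then $\theta_0=\theta_1$ if and only if $\sigma=1$. The function $\rho$ is continuous and satisfies $\rho(\sigma)=\rho(1/\sigma)$. On $[1,\infty)$ it decreases strictly from $\rho(1)=\sqrt2-1$ to the limit $1/\sqrt6$.*

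*Proof* For positive unknowns, (3.4) is equivalent to
$$\kappa(\alpha_0)\kappa(\alpha_1)=1,\qquad \sigma=g(\alpha_1)/\alpha_0 .$$
The solutions of the first equation are $\alpha_0=\kappa^{-1}(K)$ and $\alpha_1=\kappa^{-1}(1/K)$, where $9/16<K<16/9$. As $K$ increases, $\alpha_0$ decreases to $0$ and $\alpha_1$ increases from $0$. So $K\mapsto g(\alpha_1)/\alpha_0$ is an increasing homeomorphism onto $(0,\infty)$. This proves existence and uniqueness.

Exchanging $\alpha_0$ and $\alpha_1$ inverts both $K$ and $\sigma$, so $K=1$ corresponds to $\sigma=1$. By (3.3),
$$\rho^{-2}=\bigl(1+\sqrt{1+K}\bigr)\bigl(1+\sqrt{1+1/K}\bigr).$$
The right side increases strictly for $K\ge1$, because $h$ is strictly convex. It equals $(1+\sqrt2)^2$ at $K=1$ and $\frac83\cdot\frac94=6$ at $K=16/9$. □

By (3.1), a point $z^*\in\mathcal O$ satisfies $T^2(z^*)=z^*$ exactly when $\max z^*$ is the number $\alpha_0$ belonging to $\sigma(z^*)$. We call such a point a *cycle point*. Each ray in $\mathcal O$ contains exactly one.

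**Lemma 3.2** *Let $z_{k+1}=T(z_k)+\xi_k$.*

1. *Suppose that the $z_k$ stay in a compact subset of $\mathcal O$ and that $\xi_k\to0$ geometrically. Then $z_k-T^k(z^*)\to0$ geometrically for some cycle point $z^*$. Moreover, $|\sigma(z_{2k})-\sigma(z^*)|\le C\sum_{i\ge2k}\|\xi_i\|$, where $C$ depends only on the compact set.*
2. *Let $z^*$ be a cycle point. If $\Delta=\|z_0-z^*\|+\sum_k\|\xi_k\|$ is small enough, then $\|z_k-T^k(z^*)\|\le C\Delta$ for all $k$. The sequence may be finite, and $C$ and the threshold depend only on $z^*$.*

*Proof* Use the coordinates $d=z/\|z\|$ and $y=\log\max z$. On compact subsets of $\mathcal O$ they are bi-Lipschitz, and $\log\sigma$ is Lipschitz. Put $G(y)=\log g(\exp y)$. By (3.1), as long as the sequence stays in such a set,
$$d_{k+1}=-d_k+O(\|\xi_k\|),\qquad y_{k+1}=\log\sigma(d_k)+G(y_k)+O(\|\xi_k\|). \tag{3.5}$$
By (3.2), on each compact interval we have $0<G'\le\gamma$ for some $\gamma<1$. If $(d_k^*,y_k^*)$ are the coordinates of $T^k(z^*)$ for a cycle point $z^*$, it follows that
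$$|y_{k+1}-y_{k+1}^*|\le\gamma|y_k-y_k^*|+O(\|d_k-d_k^*\|+\|\xi_k\|). \tag{3.6}$$

In case 1, (3.5) shows that $(-1)^kd_k$ converges, with error $O(\sum_{i\ge k}\|\xi_i\|)$. Let $z^*$ be the cycle point on the limiting ray. The bound for $\sigma$ follows, and (3.6) gives geometric convergence.

In case 2, fix a compact neighborhood $Q\subset\mathcal O$ of $\{z^*,T(z^*)\}$. Suppose that $z_0,\dots,z_k\in Q$ and that $\Delta$ is small. Then $z_{k+1}$ lies in a fixed larger compact subset of $\mathcal O$. For $i\le k+1$, (3.5) gives $\|d_i-d_i^*\|=O(\Delta)$, and then (3.6) gives $|y_i-y_i^*|=O(\Delta)$. The constants do not depend on $k$. So $z_{k+1}\in Q$ when $\Delta$ is small, and induction completes the proof. □

Next we show that an orbit which has left the neighborhood of $z=0$ cannot return. We allow longer steps for later use.

**Lemma 3.3** *There are $t_*,c_0,C_0>0$ with the following properties. First, $t(\Phi(X))\le t(X)/2$ whenever $X\in\Omega$ and $t(X)\le t_*$. Second, put*
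$$U=\{X\in\Omega:\ t(X)\le t_*,\ \|z(X)\|>C_0t(X)\}.$$
*If $X\in U$, $\lambda\ge1+\mu(X)$, and $X'=X+\lambda H(X)\in\Omega\cup\{S\}$, then*
$$X'\in U,\qquad \|z(X')\|\ge\min\{\tfrac54\|z(X)\|,\,c_0\}.$$

*Proof* By Lemma 2.3, there is $R$ such that $\|z\|\le R$ for small $t$. Since $\theta(a)\le\theta(R)<1/2$, the first claim follows from (2.6).

The function $t(X+\lambda H)$ decreases in $\lambda$, and it is negative at $\lambda=3$ by (2.5). Hence $\lambda<3$ and $t(X')\le t(\Phi(X))$. By (2.4)–(2.6), there are constants $C,C_1>0$ such that
$$\|\omega(X')\|\ge t^2\bigl(\mu(X)\|z\|-Ct\bigr)\ge t(\Phi(X))^2\bigl(\kappa(a)\|z\|-C_1t\bigr).$$
Take $C_0=4C_1$ and $c_0=\kappa(R)/20$, and reduce $t_*$ so that $C_0t_*<c_0$.

If $\|z\|\le1/10$, then $\kappa(a)\ge\kappa(1/10)>3/2$, and the last bracket is at least $\frac54\|z\|$. If $\|z\|>1/10$, it is at least $2c_0-C_1t\ge c_0$. In both cases $\omega(X')\neq0$, so $X'\ne S$. Division by $t(X')^2$ gives the stated bound. That bound exceeds $C_0t\ge C_0t(X')$, so $X'\in U$. □

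We can now prove the main theorem.

**Theorem 3.4** (Rate of the relaxed Newton method) *Let Assumption 2.1 hold with $S$ singular, and let $X_0\in\Omega$. The relaxed Newton sequence converges monotonically to $S$ and is of exactly one of the following types.*

**(E)** *The step lengths tend to $5/4$, and $(8/3)^k(S-X_k)$ tends to a positive multiple of $v$.*

**(P)** *There is a cycle point $z^*$ with $z(X_k)-T^k(z^*)\to0$. Let $\theta_0,\theta_1,\rho$ belong to $\sigma(z^*)$ as in Lemma 3.1. Then, for $i=0,1$,*
$$\lambda_{2k+i}\to2-2\theta_i,\qquad \frac{\|S-X_{2k+i+1}\|}{\|S-X_{2k+i}\|}\to\theta_i,$$
*and $\rho^{-2k}(S-X_{2k})$ tends to a positive multiple of $v$. In particular, the rate is $\rho$, and*
$$\frac1{\sqrt6}<\rho\le\sqrt2-1 .$$

*The sequence is of type (P) if and only if it enters $U$.*

*Proof* Convergence follows from Lemma 2.2. Write $(t_k,z_k)$ for the coordinates of $X_k$. By Lemmas 2.3 and 3.3, $z_k$ is bounded and $t_k\to0$ geometrically. Moreover,
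$$S-X_k=t_kv+O(t_k^2),\qquad \frac{t_{k+1}}{t_k}=\theta(\max z_k)+O(t_k),\qquad \lambda_k=2-2\theta(\max z_k)+O(t_k).$$

Suppose that the sequence never enters $U$. Then $\|z_k\|\le C_0t_k$ for large $k$. So $t_{k+1}/t_k-3/8$ is absolutely summable, and $(8/3)^kt_k$ has a positive limit. This gives (E).

Suppose that it enters $U$. By Lemma 3.3, $\|z_k\|\ge c_0$ for large $k$. By (2.6), Lemma 3.2(1) applies from some even index on, with $\xi_k=O(t_k)$. So $t_{k+1}/t_k-\theta_{k\bmod2}$ is absolutely summable, and (P) follows.

The two types exclude each other because $3/8<1/\sqrt6$. □

For $N=1$ we have $\mathcal Z=\{0\}$, so only type (E) occurs. For any $N$, Taylor's formula shows that every point with $\|z\|\le1/2$ and small $t>0$ lies in $\Omega$. Thus $\Omega$ has interior points, and so does $U$ when $N\ge2$. For polynomial equations much more is true.

**Theorem 3.5** *In Theorem 3.4, suppose also that $F$ is polynomial and $N\ge2$. Then the starting points of type (E) form a set of Lebesgue measure zero.*

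*Proof* The map $\Phi$ need not be differentiable, so we use its $N$ branches
$$\Phi_j(X)=X+(1+\mu_j(X))H(X),\qquad \mu_j(X)=F_j(X+H(X))/F_j(X).$$
These are rational maps. At each point of $\Omega$, some branch is defined and agrees with $\Phi$.

*Step 1: the branches extend analytically to $(t,z)=(0,0)$.* Let $P=(M|_W)^{-1}D:\mathcal Z\to W$, so that $e=S-X=tv+t^2Pz$. We have
$$A(X)=M+tA_1(t,z),\qquad A(X)e-F(X)=t^2b(t,z),$$
where $A_1$ and $b$ are polynomial, $A_1(0,z)=2B(v,\cdot)$, and $b(0,z)=q$. Write $S-X-H=t\phi v+t^2P\psi$ with $(\phi,\psi)\in\mathbb R\times\mathcal Z$. The Newton equation becomes
$$D\psi+A_1(t,z)(\phi v+tP\psi)=b(t,z).$$
At $t=0$ this reads $D\psi+2\phi q=q$. Since $D\mathcal Z=W$ and $q\notin W$, this system is nonsingular, with solution $(\frac12,0)$. Hence $\phi$ and $\psi$ are analytic near the origin.

The functions $F_j(X)/t^2$ and $F_j(X+H)/t^2$ are then analytic too, with values $q_j$ and $q_j/4$ at the origin. So $\mu_j$ is analytic there and equals $1/4$. In the coordinates $(t,z)$, the branch $\Phi_j$ is
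$$\Psi_j(t,z)=\Bigl(t\vartheta_j,\ \frac{(1+\mu_j)\psi-\mu_jz}{\vartheta_j^2}\Bigr),\qquad \vartheta_j=(1+\mu_j)\phi-\mu_j .$$
Since $\psi(0,z)=0$, its derivative at the origin is block triangular with diagonal blocks $\frac38$ and $-\frac{16}9I_{N-1}$. Hence there is a neighborhood $V$ of the origin on which every $\Psi_j$ is injective and
$$|\det\Psi_j'|\ge J:=\tfrac13(16/9)^{N-1}.$$

*Step 2: a volume estimate.* The cone $V_s=\{0<t\le s,\ \|z\|\le C_0t\}$ has volume $cs^N$ in $\mathbb R\times\mathcal Z$. Fix $s\le t_*$ with $V_s\subset V$. Let $E$ be the set of points of $\Omega$ whose whole orbit has coordinates in $V_s$.

By Lemma 3.3, $k$ steps carry $E$ into $V_{s2^{-k}}$. At most $N^k$ sequences of branches can be used. Each is injective and multiplies volume by at least $J^k$. So the outer measure of $E$, in the coordinates $(t,z)$, is at most $cs^N(N2^{-N}/J)^k$. For $N\ge2$,
$$\frac{N2^{-N}}J=\frac{3N}2\Bigl(\frac9{32}\Bigr)^{N-1}\le\frac{27}{32}.$$
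Letting $k\to\infty$ shows that $E$ is null.

*Step 3: preimages.* By Step 1, the rational function $\det\Phi_j'$ is not identically zero. Thus $\Phi_j$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Phi_j$ are null. The same then holds for $\Phi$. An orbit of type (E) converges to $S$ and avoids $U$, so it eventually enters $E$. Its starting point therefore lies in the null set $\bigcup_k\Phi^{-k}(E)$. □

With three or more unknowns, the rate in case (P) depends on the starting point. Put $p_{\min}=\min_jp_j$ and $\sigma_*=(1-p_{\min})/p_{\min}$.

**Theorem 3.6** *In Theorem 3.4, let $N\ge2$. Every sequence of type (P) has its rate in $[\rho(\sigma_*),\sqrt2-1]$. If $N=2$, this rate equals $\rho(\sigma_*)$. If $N\ge3$, every number in the nonempty interval $(\rho(\sigma_*),\sqrt2-1]$ is the rate for some $X_0\in\Omega$.*

*Proof* Let $z\in\mathcal Z\setminus\{0\}$ have its least entry at position $j$. From $p^Tz=0$ we get $p_j\max(-z)\le(1-p_j)\max z$. Applying this to $z$ and $-z$ gives $1/\sigma_*\le\sigma(z)\le\sigma_*$. Both bounds are attained, at $\mp(p_j\mathbf 1-\mathbf e_j)$, where $p_j=p_{\min}$ and $\mathbf e_j$ is the $j$th unit vector. Lemma 3.1 now gives the first claim. The second follows because $\mathcal Z$ is a line when $N=2$.

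Let $N\ge3$. Then $\sigma_*\ge2$, and the sphere $\Sigma=\{z\in\mathcal Z:\|z\|=1/2\}$ is connected. For small $t$, all points $(t,z)$ with $z\in\Sigma$ lie in $U$. By Lemmas 2.3 and 3.3, their orbits satisfy $t_k\le2^{-k}t$, and the $z_k$ stay in a compact subset of $\mathcal O$ independent of $t$.

By (2.9), $\Phi$ is continuous on $U$. So Lemma 3.2(1) shows that $\sigma(z^*)$ is a uniform limit of continuous functions of $z\in\Sigma$, and that $\sigma(z^*)=\sigma(z)+O(t)$. By the intermediate value theorem, it takes any prescribed value in $(1/\sigma_*,\sigma_*)$ once $t$ is small. □

## 4 Nearly singular equations and other step lengths

A nearly singular equation has a long linear phase before the fast final phase. We show that the same rate $\rho$ controls the total number of iterations.

We assume below that all residuals are positive. This holds if $F(X_0)>0$ and $F$ is strictly order convex. Indeed, (2.1) is then strict for $X<Y$ (Seo and Seo 2020, Theorem 3.5). In the proof of Lemma 2.2, $F(X)>0$ therefore gives in turn $H>0$, $F(X+H)>0$, $\mu>0$, and $F(\Phi(X))>0$.

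**Theorem 4.1** *Let Assumption 2.1 hold with $S$ singular. Suppose that the relaxed sequence from $X_0$ is of type (P) with rate $\rho$, and that $F(X_k)>0$ for all $k$.*

*Let $F^{(n)},S^{(n)}$ satisfy Assumption 2.1 with the same $L$ and with eigenvalues $\varepsilon_n$. Suppose that $S^{(n)}\to S$ and that $F^{(n)}\to F$ in $C^3$ on a neighborhood of $[L,S]$. Let positive tolerances $\tau_n\to0$ satisfy $\tau_n\ge\varepsilon_n^r$ for a fixed $r\ge1$, and put $\ell_n=-\log\max\{\tau_n,\varepsilon_n\}$.*

*Then the relaxed and pure Newton methods for $F^{(n)}$, started at $X_0$, reach the error $\tau_n$ after*
$$(1+o(1))\frac{\ell_n}{\log(1/\rho)}\qquad\text{and}\qquad(1+o(1))\frac{\ell_n}{\log2}$$
*iterations, respectively. The fraction of iterations saved tends to*
$$1-\frac{\log2}{\log(1/\rho)}\in(0.2135,\ 0.2263).$$

*Proof* Since $0$ is a simple eigenvalue of $M$, we have $\varepsilon_n\to0$, and the eigenvectors converge. So Lemma 2.3 holds with uniform constants for large $n$. Because $X_0<S$ and $F(X_0)>0$, the point $X_0$ is admissible for large $n$. Because all $F(X_k)$ are positive, each fixed iterate for $F^{(n)}$ tends to the corresponding iterate for $F$.

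Fix a small $\zeta>0$. Choose an even $k_0$ with $t(X_{k_0})<\zeta$ and $\|z(X_{k_0})-z^*\|<\zeta$. For large $n$, the same inequalities hold for the iterates of $F^{(n)}$, whose coordinates we now call $(t_k,z_k)$. Put $m_n=\max\{\tau_n,\varepsilon_n\}$, and let $k_1$ be the first index with $t_{k_1}<m_n/\zeta$. For large $n$ we have $k_1>k_0$.

For $k_0\le k<k_1$, we have $\eta_k=t_k+\varepsilon_n/t_k\le2\zeta$. Hence $1/3\le t_{k+1}/t_k\le2/3$ by (2.6). Summing two geometric series gives $\sum\eta_k\le6\zeta$ over this range. By Lemma 3.2(2), $t_{k+1}/t_k=\theta_{k\bmod2}+O(\zeta)$ throughout the range. Since $m_n/(3\zeta)\le t_{k_1}<m_n/\zeta$, we obtain
$$k_1=(1+O(\zeta))\frac{\ell_n}{\log(1/\rho)}+O_\zeta(1).$$
For small $\zeta$, the error at step $k_1$ still exceeds $\tau_n$.

For $k\ge k_1$, (2.3) gives $t_{k+1}\le\frac23t_k$, and also $t_{k+1}\le2\beta t_k^2/\varepsilon_n$ if $\varepsilon_n>0$. After $O_\zeta(1)$ further steps, the error is at most $m_n$ and $2\beta t_k\le m_n/2$. If $m_n=\tau_n$, the iteration is finished. Otherwise $x_k=2\beta t_k/\varepsilon_n$ satisfies $x_k\le1/2$ and $x_{k+1}\le x_k^2$. Since $\tau_n\ge\varepsilon_n^r$, another $O(\log\ell_n)$ steps suffice.

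Letting $n\to\infty$ and then $\zeta\to0$ gives the first count. The same argument applies to the pure method, for which (2.5) gives $t_{k+1}/t_k=\frac12+O(\zeta)$ directly. □

One might try to improve the rate by lengthening the steps. For $N=1$, the longest admissible step solves the equation at once. For systems, no such choice escapes linear convergence after the sequence has entered $U$.

**Theorem 4.2** *Let Assumption 2.1 hold with $S$ singular, and let $X_0\in U$. Suppose that $X_{k+1}=X_k+\lambda_kH(X_k)\in\Omega\cup\{S\}$, with arbitrary $\lambda_k\ge1+\mu(X_k)$.*

1. *We have $\|S-X_k\|^2\asymp\prod_{i<k}(\lambda_i-1)$.*
2. *There are $c,C>0$ such that $c\,(\sqrt{p_{\min}}/2)^k\le\|S-X_k\|\le C(\sqrt2-1)^k$.*
3. *If $\lambda_k$ converges, its limit is $4-2\sqrt2$ and the rate is $\sqrt2-1$.*
4. *If each $\lambda_k$ is as large as possible, then for some $\sigma\in[1/\sigma_*,\sigma_*]$ the rate is*
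$$\bigl[(1+\sqrt{1+\sigma})(1+\sqrt{1+1/\sigma})\bigr]^{-1/2}.$$

*Proof* By Lemmas 2.3 and 3.3, the sequence stays in $U$ and $t_{k+1}\le t_k/2$. Both $\|z_k\|$ and $\lambda_k-1$ stay between positive constants. So (2.5) gives
$$t_{k+1}^2z_{k+1}=-t_k^2(\lambda_k-1)(z_k+O(t_k)). \tag{4.1}$$
Taking norms and multiplying over $k$ proves claim 1.

By (2.4) and $F(X_k)\ge0$, the entries of $\mathbf 1+z_k$ are at least $-O(t_k)$. Since $p^T(\mathbf 1+z_k)=1$, we get $1+\max z_k\le1/p_{\min}+O(t_k)$. Thus $\lambda_k-1\ge p_{\min}/4-O(t_k)$, and claim 1 gives the lower bound in claim 2.

Put $\vartheta_k=t_{k+1}/t_k$ and $K_k=\|z_{k+1}\|/\|z_k\|$. Both stay between positive constants. By (4.1) and (2.5),
$$K_k\vartheta_k^2=\lambda_k-1+O(t_k)=1-2\vartheta_k+O(t_k).$$
Solving for $\vartheta_k$ gives
$$-\log\vartheta_k=h(\log K_k)+O(t_k). \tag{4.2}$$
By convexity, $h(s)\ge h(0)+h'(0)s$. The partial sums of $\log K_k$ are bounded, and $h(0)=\log(1+\sqrt2)$. Summing (4.2) therefore proves the upper bound.

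If $\lambda_k$ converges, then so do $\vartheta_k$ and $K_k$. The limit of $K_k$ is $1$, because $\|z_k\|\asymp1$. Then (4.2) gives $\vartheta_k\to\sqrt2-1$, and claim 3 follows from (2.5).

For claim 4, a largest step exists because $\Omega\cup\{S\}$ is compact. Since $X_{k+1}<S$, maximality forces an entry of $F(X_{k+1})$ to vanish. By (2.4), $\max(-z_k)\to1$. By (4.1), $z_{k+1}=-K_kz_k+O(t_k)$. Hence $K_k\max z_k\to1$, which gives $K_k-\sigma(z_k)\to0$. The same relation shows that $(-1)^kz_k/\|z_k\|$ converges to some $d\in\mathcal Z$. So $K_{2k}\to\sigma(d)$ and $K_{2k+1}\to1/\sigma(d)$, and (4.2) gives the rate. □

In particular, let $N=2$ and $p_1=p_2$. From any point of $U$, the longest admissible step then has exactly the same rate, $\sqrt2-1$, as the step of Definition 1.1.

An occasional shorter step does help. As in the schemes of Griewank (1985) and Kelley and Suresh (1983), we use a pure Newton step to suppress the transversal error. Here only logarithmically many such steps are needed.

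**Theorem 4.3** *Let Assumption 2.1 hold with $S$ singular. Take $\lambda_k=1$ when $k$ is a power of two, and $\lambda_k=1+\mu(X_k)$ otherwise. For every $X_0\in\Omega$, the sequence $X_{k+1}=X_k+\lambda_kH(X_k)$ stays in $\Omega$, converges monotonically to $S$, and satisfies*
$$\|S-X_k\|\asymp k^{\log_2(4/3)}\,(3/8)^k\qquad(k\ge1).$$

*Proof* Lemma 2.2 gives the first two assertions. By Lemma 2.3, $t_{k+1}\le t_k(\frac12+O(t_k))$, so $t_k=O(2^{-k})$.

Let $n$ be a large power of two. By (2.5) with $\lambda=1$, we have $z_{n+1}=O(2^{-n})$. For $n<k<2n$, (2.6) gives $\|z_{k+1}\|\le\frac{16}9\|z_k\|+O(2^{-n})$. Hence
$$\|z_k\|=O\bigl((16/9)^n2^{-n}\bigr)=O\bigl((8/9)^{k/2}\bigr),\qquad n<k\le2n .$$
Up to absolutely summable errors, $t_{k+1}/t_k$ therefore equals $3/8$ at the relaxed steps and $1/2$ at the pure ones. There are $\log_2k+O(1)$ pure steps before step $k$, and the result follows. □

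### 4.1 Examples

**Example 4.4** Let $p>0$ and $b>0$ satisfy $p^T\mathbf 1=1$ and $p^Tb=\frac12$. Consider
$$F(x)=b+\tfrac12(p^Tx)^2\,\mathbf 1-x=0 .$$
Assumption 2.1 holds with
$$L=0,\quad S=b+\tfrac12\mathbf 1,\quad M=I-\mathbf 1p^T,\quad u=p,\quad v=\mathbf 1,\quad q=\tfrac12\mathbf 1 .$$
If $S-x=t\mathbf 1+w$ with $p^Tw=0$, then $F(x)=w+\frac12t^2\mathbf 1$ and $S-x-H(x)=\frac t2\mathbf 1$. So (2.4)–(2.6) hold on all of $\Omega$ without error terms.

The starting point $0$ has $t_0=1$ and $z_0=2b-\mathbf 1$. If $b\ne\frac12\mathbf 1$, then $T^k(z_0)$ never vanishes, and it cannot tend to $0$ because $\kappa(0)>1$. The sequence is therefore of type (P), with rate $\rho(\sigma(2b-\mathbf 1))$. For $N=2$ this rate is $\rho(p_1/p_2)$. Thus every number in $(1/\sqrt6,\sqrt2-1]$ occurs for a quadratic equation in two unknowns started at zero, and the interval in Theorem 3.4 is sharp.

Table 1 evaluates the recursion for $p=(\frac14,\frac34)^T$ and $b=(0.8,0.4)^T$. The two limits are about $0.4304$ and $0.3958$, and $\rho\approx0.4127$.

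**Table 1** Error ratios in Example 4.4

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $t_{k+1}/t_k$ | 0.42188 | 0.39367 | 0.42744 | 0.39508 | 0.42945 | 0.39556 | 0.43010 | 0.39571 |

**Example 4.5** In the Riccati equation of Seo and Seo (2020, Example 4.3), $F$ maps multiples of the all-ones matrix to such multiples. The iteration from zero is therefore a scalar iteration, and in the singular case it is of the exceptional type (E). The asymptotic ratio of the iteration counts is $\log2/\log(8/3)\approx0.707$. Their Table 1 ends with $18/25=0.72$.

For their binary tree equation, the reported ratios lie between $0.78$ and $0.85$. These values are closer to the limiting range of Theorem 4.1, which is about $0.774$ to $0.786$. This is only a comparison, since we do not claim that the hypotheses of that theorem hold for their example.

## 5 Conclusion

Under Assumption 2.1, the relaxed Newton method at a singular solution has either the rate $3/8$ or a rate in the sharp interval $(1/\sqrt6,\sqrt2-1]$. For polynomial systems in at least two unknowns, the second case holds for almost every admissible starting point. Under the hypotheses of Theorem 4.1, it corresponds to an asymptotic saving of about 22% on nearby equations. Once the zigzag has begun, longer admissible steps leave the convergence linear, while omitting the relaxation at the powers of two restores the rate $3/8$. The analysis uses the irreducibility of $M$ and the positivity of $q$, and we have not treated equations where either fails.
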